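# HOW MUCH CAN POSITIVE SPATIAL CORRELATION REDUCE THE ERROR REGRET OF CLASSIFICATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training sample from a Gaussian field with known correlation matrix $C$ affects the expected error regret only through its effective size $c=\mathbf 1'C^{-1}\mathbf 1$, which equals $N$ for $N$ independent observations. We study how far positive correlation can raise $c$ above $N$. For $N$ consecutive terms of any stationary series with nonnegative autocorrelations, $c\le AN$ with an absolute constant $A$. On cubic lattice blocks in $R^d$, the bound $c=O(N)$ holds for every fixed continuous nonincreasing isotropic correlation function if and only if $d\le3$. On the same blocks with $d\ge2$, the supremum of $\ln c$ over continuous nonnegative isotropic correlation functions has exact order $N^{1/d}$. The linear bounds rest on a Remez-type inequality for measures that may be singular.

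## 1. INTRODUCTION

Positively correlated observations partly repeat one another, so they are expected to train a classifier less well than independent ones. Šaltytė and Dučinskas [1] found this numerically for the spherical, exponential and Ornstein–Uhlenbeck models on a lattice. We determine how far it remains true, in order of magnitude, when only the sign or the monotonicity of the correlation is assumed.

A *correlation function* on $R^d$ is a real continuous function
$$\rho(h)=\int e^{i\omega\cdot h}\,dF(\omega),$$
where the *spectral measure* $F$ is a probability measure. Continuity means that there is no nugget effect; we return to the nugget in Section 4. If $\rho$ depends only on $|h|$, it is *isotropic*, and we also write $\rho(|h|)$. Such a function is *nonincreasing* exactly when its variogram is nondecreasing. It is then nonnegative, because its limit at infinity is $F(\{0\})$.

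A *design* is a set $S=\{s_1,\dots,s_N\}$ of sites, $N\ge2$. It has *type* $(q,R)$ if all distances between distinct sites lie in $[q,qR]$. A family of designs is *regular* if one can take $R=O(N^{1/d})$. Cubic lattice blocks of any spacing are regular.

We prove three things.

1. For equally spaced sites on a line, nonnegative correlation improves on independence by at most an absolute factor (Theorem 3.1).
2. For regular designs in dimensions 2 and 3, a nonincreasing isotropic correlation improves on independence by at most a factor of order $1/\rho(q)$ (Theorem 3.2).
3. The second statement fails in dimensions $d\ge4$. If monotonicity is weakened to positivity, it fails for all $d\ge2$. In both cases the logarithm of the largest possible gain on regular designs has order $N^{1/d}$ (Theorems 3.3 and 4.1).

## 2. CLASSIFICATION PROBLEM

We use the model of [1], with sites in $R^d$. In class $\Omega_l$, $l=1,2$, the $p$-dimensional feature is a Gaussian field with unknown mean $\mu_l$ and known covariance $\rho^l(h)\Sigma$. It is observed at $N_l$ sites with correlation matrix $C_l$. The two training samples and the observation to be classified are independent, and $\mu_1\neq\mu_2$.

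The maximum likelihood estimator $\widehat\mu_l$ is normal with mean $\mu_l$ and covariance $\Sigma/c_l$, where $c_l=\mathbf 1'C_l^{-1}\mathbf 1$. The *expected error regret* $EER$ is the mean excess of the error rate of the plug-in rule over the Bayes error rate. By [1, Theorem 3.1],
$$EER=AEER+o\Big(\frac1{\min(c_1,c_2)}\Big),\qquad AEER=\frac{a_1}{c_1}+\frac{a_2}{c_2}.\tag{2.1}$$
Here $a_1,a_2\ge0$ depend only on $p$, the priors and the Mahalanobis distance. For independent observations $c_l=N_l$, and the resulting value is denoted by $AEER_{ind}$.

**Definition 2.1.** The *effective size* $c=c(S,\rho)$ is given by
$$\frac1c=\min\Big\{w'Cw:\ w\in R^N,\ \sum_jw_j=1\Big\},\qquad C=\big(\rho(s_i-s_j)\big).\tag{2.2}$$

For invertible $C$ this equals $\mathbf 1'C^{-1}\mathbf 1$. Thus $1/c$ is the variance of the best linear unbiased estimator of the mean of a field with unit variance.

Our aim is to bound $c$ without assumptions on the spectrum. The difficulty comes from negative weights, since $\rho\ge0$ and $w\ge0$ give $w'Cw\ge1/N$ at once.

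For time series, the asymptotics of $c$ are known under regularity assumptions on the spectral measure [2], [3]. Hinrichs and Vybíral [4], working on numerical integration, conjectured a matrix inequality equivalent to $c\le N$ for all designs and all $\rho\ge0$. Vybíral [5] proved it when $\rho$ is the squared modulus of a positive definite function. Krieg and Vybíral [6] derived related bounds for radially decreasing spectra. The general conjecture was recently disproved [7].

That disproof leaves the question relevant to (2.1): can positive correlation change the *rate* $1/N$ on ordinary designs? To our knowledge, neither the linear bounds nor the growth orders below were known.

## 3. MAIN RESULTS

The letters $a,K$ denote positive constants that depend only on $d$ and may change from line to line. Let $\Lambda_d(x)$ be the mean of $\cos(xu_1)$ over unit vectors $u\in R^d$. Thus $\Lambda_1=\cos$ and $\Lambda_2=J_0$. We use the standard facts
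$$|\Lambda_d(x)|\le Kx^{-(d-1)/2},\qquad \Lambda_d'(x)=-\frac xd\,\Lambda_{d+2}(x)\qquad(x>0).\tag{3.1}$$

For weights with $\sum w_j=1$ put
$$\widehat w(\omega)=\sum_jw_je^{i\omega\cdot s_j},\qquad \phi(z)=\sum_{i,j}w_iw_j\Lambda_d(z|s_i-s_j|).$$
The function $\phi$ is even and entire, and $\phi(0)=1$. For $r>0$, $\phi(r)$ is the mean of $|\widehat w|^2$ over the sphere $|\omega|=r$. For isotropic $\rho$,
$$w'Cw=\int|\widehat w|^2\,dF=\int\phi(|\omega|)\,dF(\omega).\tag{3.2}$$

We first replace $\phi$ by a polynomial whose degree does not depend on the size of the weights.

**Lemma 3.1.** *There is $L=L(d)\ge2\pi$ with the following property. For every design of type $(1,R)$ and all weights summing to one, there is a polynomial*
$$Q(x)=\prod_{j=1}^m(1-\beta_jx),\qquad \beta_j\in R\setminus\{0\},\quad 1\le m\le KR,$$
*such that $|Q|\le\phi$ on $[-L,L]$.*

*Proof.* We start with an Ingham-type argument (see [10]). Take a smooth real radial function $\chi\ne0$ supported in $|h|<1/2$. Choose $L\ge2\pi$ with $L^2\|\chi\|_2^2\ge2\|\nabla\chi\|_2^2$. The function $\kappa=(L^2+\nabla^2)(\chi*\chi)$ vanishes for $|h|\ge1$, and $\kappa(0)\ge L^2\|\chi\|_2^2/2$. Hence
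$$\kappa(0)|w|^2=(2\pi)^{-d}\int\phi(|\omega|)(L^2-|\omega|^2)\widehat\chi(\omega)^2\,d\omega\le L^2\|\chi\|_2^2\max_{[0,L]}\phi .$$
So $\phi(r_0)\ge|w|^2/2$ for some $r_0\in[0,L]$.

We also have $|\phi(z)|\le N|w|^2e^{R|z|}$ and $N\le(2R+1)^d$. Therefore $|\phi(z)|\le e^{KR}\phi(r_0)$ for $|z|\le7L$. Let $z_1,\dots,z_n$ be the zeros of $\phi$ in $|z|\le2L$, with multiplicity. Jensen's formula on the disc of radius $6L$ about $r_0$ gives $n\le KR$.

The function $g(z)=\phi(z)/\prod_j(z-z_j)$ is even and entire, and
$$\max_{|z|\le3L}|g|\le e^{KR}\phi(r_0)L^{-n},\qquad |g(r_0)|\ge\phi(r_0)(3L)^{-n}.$$
Thus $v=\ln\big(\max_{|z|\le3L}|g|\big)-\ln|g|$ is nonnegative and harmonic in $|z|<2L$, with $v(r_0)\le KR$. Harnack's inequality and interior derivative estimates give $|v''|\le KR$ on $[-L,L]$. As $v$ is even, $v(x)-v(0)\le kx^2/L^2$ there, for an integer $1\le k\le KR$. Consequently, on $[-L,L]$,
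$$\phi(x)=e^{v(0)-v(x)}\prod_j\Big|1-\frac x{z_j}\Big|\ \ge\ \Big(1-\frac{x^2}{L^2}\Big)^k\prod_j\Big|1-x\operatorname{Re}\frac1{z_j}\Big|.\qquad ■$$

For a compactly supported probability measure $\sigma$ on the line and $\delta>0$, write
$$\varepsilon_\delta=\sigma((-\delta,\delta)),\qquad W_\delta(x)=\int\ln\max(|x-y|,\delta)\,d\sigma(y).$$

**Definition 3.1.** The measure $\sigma$ is *peaked* if, for every $\delta>0$:

- (P1) every closed interval of length $\delta$ has mass at most $2\varepsilon_\delta$;
- (P2) $W_\delta(0)-W_\delta(x)\le2\varepsilon_\delta$ for all real $x$ with $|x|\ge\delta$.

Both properties are preserved by dilations.

**Lemma 3.2.** *A symmetric compactly supported probability measure $\sigma$ is peaked in each of the following cases:*

*(i) its Fourier transform is nonnegative;*

*(ii) the function $f(t)=\sigma([-t,t])$ is continuous and subadditive on $(0,\infty)$.*

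*Proof.* (i) The function $\tau_t(x)=\int(1-|x-y|/t)_+\,d\sigma(y)$ has a nonnegative integrable Fourier transform. Hence $\tau_t(x)\le\tau_t(0)\le\varepsilon_t$, which gives (P1). For $T\ge\max(|u|,\delta)$,
$$\int_\delta^T\Big(1-\frac{|u|}t\Big)_+\frac{dt}t=\ln T-1-\ln\max(|u|,\delta)+\Big(1-\frac{|u|}\delta\Big)_++\frac{|u|}T .$$
Integrate $\tau_t(x)\le\tau_t(0)$ against $dt/t$ over $[\delta,T]$ and let $T\to\infty$. This yields
$$W_\delta(0)-W_\delta(x)\le\tau_\delta(0)-\tau_\delta(x)\le\varepsilon_\delta .$$

(ii) An interval of length $\delta$ has mass at most $f(\delta)=\varepsilon_\delta$ if it contains $0$, and at most $f(\delta)/2$ otherwise. This proves (P1).

For (P2) we may take $x\ge\delta$. Then
$$2\big(W_\delta(x)-W_\delta(0)\big)=\int_\delta^\infty D(t)\,\frac{dt}t,\qquad D(t)=2f(t)-2\sigma([x-t,x+t]).$$
Fix $u\in(0,x)$, and for integers $k\ge0$ put
$$e_k=(k+1)f(u)+kf(x-u)-f(kx+u),\qquad g_k=\frac1{kx+u}.$$
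We have $e_0=0$, and $e_k\ge0$ by subadditivity. Monotonicity gives $e_1\le2f(u)$. Direct substitution shows that
$$D(u)=e_1,\qquad D(kx+u)=e_{k+1}-2e_k+e_{k-1}\quad(k\ge1).$$
For large $k$, $e_k$ is an affine function of $k$, so $g_ke_{k+1}-g_{k+1}e_k\to0$. Summation by parts and convexity of $(g_k)$ give
$$\sum_{k\ge1}g_kD(kx+u)=\sum_{k\ge1}e_k(g_{k-1}-2g_k+g_{k+1})-g_0e_1\ \ge\ e_1(g_2-2g_1).$$
If $u>\delta$, the integral also contains the term $g_0D(u)=g_0e_1$, and the total is nonnegative. If $u\le\delta$, the sum is at least $-2e_1g_1\ge-4\varepsilon_\delta/x$. Integration over $u$ gives
$$2\big(W_\delta(x)-W_\delta(0)\big)\ge-4\varepsilon_\delta\delta/x\ge-4\varepsilon_\delta .\qquad ■$$

The next lemma is the main step. For the uniform measure it is a known pointwise Remez-type inequality (see [8]). Our proof adapts the domination principle of potential theory [9].

**Lemma 3.3.** *There is an absolute constant $a>0$ with the following property. If $\sigma$ is peaked and $Q$ is a polynomial of degree $m\ge1$ with only real zeros and $Q(0)=1$, then*
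$$\sigma\{x:|Q(x)|>1/2\}\ge a/m .$$

*Proof.* Let $B=\{x\in R:|Q(x)|\le1/2\}$ and $\varepsilon=\sigma(R\setminus B)$. We may assume $\varepsilon<1/(52m)$. After a dilation, a point $y_0$ of $B$ nearest to the origin has $|y_0|=1$. Then $\varepsilon_1\le\varepsilon$. By (P1), unit intervals have mass at most $2\varepsilon$, so
$$\int\frac{d\sigma(y)}{1+(x-y)^2}\le K\varepsilon\qquad(x\in R).\tag{3.3}$$

Put $\ell(x)=\ln\max(|x|,1)$ and $U(z)=\int_{-1/2}^{1/2}\ln|z-t|\,dt$. The function $U$ is continuous and subharmonic in the complex plane, and harmonic off $[-1/2,1/2]$. At infinity it equals $\ln|z|+O(|z|^{-2})$.

For each real $y$ we define a substitute $k_y(z)$ for $\ln|z-y|$. Ties are resolved to the right, so the choices are measurable.

(a) Suppose $y\in B$ and $Q$ has a zero in $[y-3,y+3]$. Let $y'$ be the nearest zero and put
$$k_y(z)=2\ln|z-y'|-U(z-2y'+y).$$

(b) Suppose $y\in B$ and there is no such zero. Since all zeros are real, $\ln|Q|$ is concave on $[y-3,y+3]$. Hence one of $[y-1,y]$ and $[y,y+1]$ lies in $B$. Call it $I_y$, let $y'$ be its midpoint, and put
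$$k_y(z)=2U(z-y')-U(z-2y'+y).$$

(c) If $y\notin B$, put $k_y=k_{y_0}$.

In (a) and (b), $k_y$ is the logarithmic potential of a signed measure on $[y-7,y+7]$. This measure has mass one, barycentre $y$ and total variation at most three. Therefore, for $y\in B$ and real $x$,
$$k_y(x)\le\ell(x-y)+\frac K{1+(x-y)^2}.\tag{3.4}$$
If in addition $x$ is at distance at least one from all zeros of $Q$, then
$$k_y(x)\ge\ell(x-y)-\frac K{1+(x-y)^2}.\tag{3.5}$$

Let $E$ be the closure of the union of the intervals $I_y$. It is a compact subset of $B$, at distance at least two from the zeros. Consider
$$u(z)=\ln|Q(z)|-2m\int k_y(z)\,d\sigma(y).$$
The points $y$ that use a given zero $\zeta$, including those in case (c), have total mass at most $12\varepsilon+\varepsilon$. So the coefficient of $\ln|z-\zeta|$ in $u$ is at least $1-52m\varepsilon>0$.

It follows that $u$, with value $-\infty$ at the zeros, is upper semicontinuous in the plane and subharmonic off $E$. Also $u(0)$ is finite, and $u(z)=-m\ln|z|+O(1)$ at infinity. The complement of $E$ is connected, so by the maximum principle $u$ attains its maximum at some $x\in E$. From $u(0)\le u(x)$ and $|Q(x)|\le1/2$ we get
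$$\ln2\le2m\int\big(k_y(0)-k_y(x)\big)\,d\sigma(y).\tag{3.6}$$

For $y\in B$ we bound the integrand by (3.4) at $0$ and (3.5) at $x$. For $y\notin B$, the same bounds for $y_0$ and the inequality $\ell(s+t)\le\ell(s)+\ell(t)+\ln2$ give
$$k_y(0)-k_y(x)\le K-\ell(x)\le K+\ln 2+\ell(y)-\ell(x-y).$$
These $y$ have mass $\varepsilon$. By (3.3), the integral in (3.6) is therefore at most $W_1(0)-W_1(x)+K\varepsilon$. Since $x\in B$, we have $|x|\ge1$, and (P2) applies. Thus $\ln2\le Km\varepsilon$. ■

**Theorem 3.1.** *There is an absolute constant $A$ such that, for every stationary sequence with autocorrelations $\rho(k)\ge0$ at all integer lags and for every $N$,*
$$c(\{1,\dots,N\},\rho)\le AN .$$

*Proof.* Extend the spectral measure of the sequence $2\pi$-periodically to the line, and multiply it by $(1-|x|/2\pi)_+$. Call the result $\sigma$. The $2\pi$-translates of this multiplier sum to one. Hence $\sigma$ is a symmetric probability measure on $[-2\pi,2\pi]$, and $w'Cw=\int\phi\,d\sigma$. Its Fourier transform is
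$$\widehat\sigma(\xi)=\sum_k\rho(k)\Big(\frac{\sin\pi(\xi-k)}{\pi(\xi-k)}\Big)^2\ge0 .$$
So $\sigma$ is peaked by Lemma 3.2. The design has type $(1,N)$, and Lemmas 3.1 and 3.3 give
$$w'Cw\ge\tfrac12\,\sigma\{|Q|>1/2\}\ge a/N .\qquad ■$$

In higher dimensions we apply Lemma 3.3 to a root of the radial spectral distribution function
$$M(r)=F\{\omega:|\omega|\le r\}.$$

**Lemma 3.4.** *Let $d\in\{2,3\}$, and let $\rho$ be isotropic and nonincreasing. Then $M^{1/d}$ is continuous and subadditive on $(0,\infty)$, and $M(r)\ge\rho(1)/4$ for $r\ge2\pi$.*

*Proof.* Write $\rho(h)=\nu((|h|,\infty])$, where $\nu$ is a probability measure on $(0,\infty]$. Define $H_d$ by
$$H_d(rt)=(2\pi)^{-d}\int_{|\omega|\le r}\int_{|h|<t}e^{i\omega\cdot h}\,dh\,d\omega,\qquad H_d(\infty)=1 .$$
With $\operatorname{Si}x=\int_0^xu^{-1}\sin u\,du$, integration gives the bounded functions
$$H_2(x)=1-J_0(x),\qquad H_3(x)=\frac2\pi(\operatorname{Si}x-\sin x).$$
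Let $\xi$ be a standard normal vector in $R^d$. For $s>0$, Parseval's identity gives
$$\int_0^\infty2sre^{-sr^2}H_d(rt)\,dr=P(\sqrt{2s}\,|\xi|<t).$$
The $\nu$-integral of the right side is
$$E\rho(\sqrt{2s}\,\xi)=\int e^{-s|\omega|^2}dF=\int_0^\infty2sre^{-sr^2}M(r)\,dr .$$
By uniqueness of Laplace transforms and right continuity,
$$M(r)=\int H_d(rt)\,d\nu(t)\qquad(r>0).\tag{3.7}$$
So $M$ is continuous on $(0,\infty)$. By Minkowski's inequality in $L^d(\nu)$, $M^{1/d}$ is subadditive once $H_d$ is nonnegative and $H_d^{1/d}$ is subadditive.

For $d=2$ this follows from $H_2(x)=\frac2\pi\int_0^\pi\sin^2(\frac x2\cos\theta)\,d\theta$, subadditivity of $|\sin|$, and Minkowski's inequality.

For $d=3$ put $H=\operatorname{Si}-\sin$ and $g=H^{1/3}$. The extreme values of $\operatorname{Si}$ on $[2,\infty)$ are $\operatorname{Si}(2\pi)=1.418\ldots$ and $\operatorname{Si}(\pi)=1.851\ldots$. Hence
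$$0.41\le1.41-\sin x\le H(x)\le2.86\qquad(x\ge2).\tag{3.8}$$
Next,
$$H'(x)=\frac{\sin x}x-\cos x=\frac{x^2}2\int_0^1(1-u^2)\cos(xu)\,du .$$
So $H'(x)/x^2$ decreases on $(0,\pi]$, and therefore so do $H(x)/x^3$ and $g(x)/x$. In particular $H>0$ on $(0,\infty)$. Since $H(2)=0.696\ldots>0.88^3$, we have $g(y)/y>0.44$ for $0<y\le2$.

For $x\ge\pi$ we have $x^{-1}\sin x<0.16$ and $1.32\sin x-\cos x<1.66$. Together with (3.8), these give
$$H'(x)\le\min(1.16,\ 1.82-1.32\sin x)\le1.32\min(1,H(x))\le1.32\,H(x)^{2/3}.$$
Thus $g'\le0.44$ on $[\pi,\infty)$.

Now let $0<y\le x$. Suppose first that $y\le2$. For $y\le s\le\pi$ we have $g'(s)\le g(s)/s\le g(y)/y$, and for $s\ge\pi$ we have $g'(s)\le0.44<g(y)/y$. Hence $g(x+y)-g(x)\le g(y)$. If $y>2$, the same inequality follows from (3.8), because $2.86<8\cdot0.41$.

Finally, $H_d\ge1/4$ on $[2\pi,\infty]$. This follows from $|J_0(x)|\le x^{-1/2}$ for $d=2$ and from (3.8) for $d=3$. The last claim now follows from (3.7). ■

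The function $H_d$ is the spherical partial Fourier integral of the indicator of a ball, evaluated at its centre. It is bounded exactly when $d\le3$, a fact known as the Pinsky phenomenon (see [11]).

**Theorem 3.2.** *Let $d\in\{2,3\}$, let $\rho$ be isotropic and nonincreasing, and let $S$ have type $(q,R)$. If $\rho(q)>0$, then*
$$c(S,\rho)\le\frac{KR^d}{\rho(q)}.\tag{3.9}$$
*In all cases $c(S,\rho)\le KNR^d$.*

*Proof.* Rescale so that $q=1$, and suppose $\rho(1)>0$. Take $L$ from Lemma 3.1. By Lemma 3.4, $M(L)\ge\rho(1)/4$, and
$$f(t)=\big(M(\min(t,L))/M(L)\big)^{1/d}$$
is continuous, nondecreasing and subadditive on $(0,\infty)$. Let $\sigma$ be the symmetric measure with $\sigma([-t,t])=f(t)$. It is peaked by Lemma 3.2.

Fix weights summing to one, and let $G=\{r\in[0,L]:\phi(r)>1/2\}$. Let $Y_1,\dots,Y_d$ be independent with law $\sigma$. Lemmas 3.1 and 3.3 give $P(|Y_i|\in G)\ge a/R$.

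The variable $\max_i|Y_i|$ has distribution function $M/M(L)$ on $[0,L]$. It lies in $G$ whenever all the $|Y_i|$ do. By (3.2),
$$w'Cw\ge\tfrac12M(L)\,P\big(\max_i|Y_i|\in G\big)\ge\tfrac18\,\rho(1)\,(a/R)^d .$$
This proves (3.9), and also the last assertion when $\rho(1)\ge1/(2N)$. Otherwise the off-diagonal entries in each row of $C$ sum to at most $1/2$. Then $w'Cw\ge|w|^2/2\ge1/(2N)$. ■

For a fixed $\rho$, choose $q_0>0$ with $\rho(q_0)\ge1/2$. Apply (3.9) with $q$ equal to the smaller of $q_0$ and the least distance between sites. This gives $c=O(N)$ for every regular family whose least distance stays bounded. Both growing lattice blocks and regular infill designs are covered.

**Corollary 3.1.** *Suppose that both training samples satisfy Theorem 3.1, and put $A_0=A$. Alternatively, suppose that both satisfy Theorem 3.2 with $R_l^d\le\kappa N_l$ and $\rho^l(q_l)\ge\eta>0$, and put $A_0=K\kappa/\eta$. Then*
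$$AEER\ge AEER_{ind}/A_0 .$$
*Moreover, every rule trained on these samples has the same risk as some randomized rule trained on $n_l=\lceil A_0N_l\rceil$ independent observations from $\Omega_l$, $l=1,2$.*

*Proof.* We have $c_l\le A_0N_l$, so the first claim follows from (2.1). For the second, add centred normal noise of covariance $(1/c_l-1/n_l)\Sigma$ to the mean of the independent sample. This reproduces the law of $\widehat\mu_l$. The residuals of the correlated sample from $\widehat\mu_l$ are independent of $\widehat\mu_l$ and have a known law, so they can be simulated. ■

Without monotonicity, or for $d\ge4$, the following bound remains.

**Theorem 3.3.** *Let $d\ge2$, let $\rho$ be isotropic and nonnegative, and let $S$ have type $(q,R)$. Then $c(S,\rho)\le e^{KR}$.*

*Proof.* Let $q=1$. By Lemma 3.1, $\phi(r)\ge2^{-m}$ for $r\in[0,L]$, unless $1/2\le|\beta_j|r\le2$ for some $j$. By (3.1), $\phi(r)\ge|w|^2(1-KNr^{-1/2})$, which is at least $1/(2N)$ for $r\ge(2KN)^2$. The remaining radii are covered by $O(\ln N)$ intervals of the form $[t,4t]$. Altogether, $\phi\ge e^{-KR}$ on $[0,\infty)$ outside $n\le KR$ intervals $[t_j,4t_j]$.

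We avoid these intervals with a product of periodic functions, in the manner of the constructions of distance-avoiding sets in [12]. Let $\psi$ have period $5$ and equal $(1-\sqrt d\,|x|)_+$ for $|x|\le5/2$. Its Fourier coefficients are nonnegative and summable, and its mean is $1/(5\sqrt d)$. Put
$$\Psi(\omega)=\prod_{j=1}^n\prod_{i=1}^d\psi(\omega_i/t_j).$$
If $\Psi(\omega)\ne0$, then each $\omega/t_j$ is at distance less than one from $5Z^d$. Hence $|\omega|\notin[t_j,4t_j]$ for every $j$.

Also $0\le\Psi\le1$, and $\Psi(\omega)=\sum_h\gamma_he^{i\omega\cdot h}$ with summable $\gamma_h\ge0$ and $\gamma_0\ge(5\sqrt d)^{-dn}$. Since $\rho\ge0$,
$$w'Cw\ge e^{-KR}\int\Psi\,dF=e^{-KR}\sum_h\gamma_h\rho(h)\ge e^{-KR}(5\sqrt d)^{-dn}.\qquad ■$$

## 4. EXAMPLE

We construct a model showing that Theorem 3.3 is sharp for regular designs, and that Theorem 3.2 needs both monotonicity and $d\le3$. For $b>1$ and $0<\alpha<1/4$ put
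$$\rho_*(h)=(1-b^{-\alpha})\sum_{j\ge0}b^{-\alpha j}\Lambda_d(b^{-j}|h|).\tag{4.1}$$
Its spectral measure $F_*$ is carried by the spheres of radii $b^{-j}$. Mixtures of widely separated spheres with geometric weights were used in [13] to bound the density of distance-avoiding sets. To obtain monotonicity we take $b$ close to one.

**Lemma 4.1.** *For each $d\ge2$, the parameters can be chosen so that $\rho_*$ is strictly positive and tends to zero at infinity. For $d\ge4$, they can be chosen so that it is also strictly decreasing.*

*Proof.* The limit at infinity follows from (3.1). Write $x_j=b^{-j}r$, where $r=|h|>0$.

For $d=2,3$ take $b=2$. The sign of $\rho_*(r)$ is that of $\sum_jx_j^\alpha\Lambda_d(x_j)$. Since $\Lambda_d\ge1/2$ on $[0,1]$, the sum is positive for $r\le1$. For $r>1$, the terms with $x_j\le1$ contribute at least $1/(2(2^\alpha-1))$. The other terms contribute at most $K\sum_{x_j>1}x_j^{-1/4}=O(1)$ in absolute value, uniformly in $r$ and $\alpha$. So a small $\alpha$ suffices.

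For $d\ge4$ put $g(x)=-x\Lambda_d'(x)$. The sign of $-\rho_*'(r)$ is that of $\sum_jx_j^\alpha g(x_j)$. By (3.1), $g>0$ on $(0,1]$, which settles $r\le1$. Because $d\ge4$, (3.1) also gives
$$|g(x)|\le K\min(x^2,x^{-1/2}).\tag{4.2}$$
Continuity of $g$ and (4.2) imply that, as $b\downarrow1$, the Riemann sums in the variable $\ln x$ converge uniformly in $r$:
$$\ln b\,\sum_{j\ge0}g(x_j)\to\int_0^rg(x)\,\frac{dx}x=1-\Lambda_d(r).$$
The limit is bounded away from zero on $[1,\infty)$. Fix $b$ so that $\sum_jg(x_j)$ has a positive lower bound there.

Since $|x^\alpha-1|\le\alpha|\ln x|\max(1,x^{1/4})$, (4.2) shows that $\sum_jx_j^\alpha g(x_j)\to\sum_jg(x_j)$ uniformly in $r$ as $\alpha\to0$. For small $\alpha$, therefore, $\rho_*$ decreases strictly to zero. ■

Fix such parameters for each $d$. The correlation matrices of $\rho_*$ are nonsingular. Indeed, $w'Cw=0$ forces the entire function $\phi$ to vanish at every $b^{-j}$, so $\widehat w\equiv0$ and $w=0$.

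**Theorem 4.1.** *Let $d\ge2$.*

*(i) For every design $S$ of type $(q,R)$,*
$$\liminf_{\theta\downarrow0}\,c\big(S,\rho_*(\theta\,\cdot)\big)\ge a\exp\big(aN/R^{d-1}\big).$$

*(ii) For the fixed function $\rho_*$ and all sufficiently large $n$,*
$$c\big(\{1,\dots,n\}^d,\rho_*\big)\ge\exp(a\sqrt n).$$

*Proof.* The polynomial $P_k(\omega)=\prod_{0\le j<k}(1-b^{2j}|\omega|^2)$ vanishes on the first $k$ spheres and takes values in $[0,1]$ on the others. Thus
$$P_k(0)=1,\qquad\int P_k^2\,dF_*\le b^{-\alpha k}.\tag{4.3}$$

(i) Let $q=1$. We use Wongkew's theorem [14]. Let $Z$ be the zero set, inside a ball of radius $R$, of a nonzero real polynomial of degree $m$. The theorem states that the $t$-neighbourhood of $Z$ has volume at most $K\sum_{j=1}^d(mt)^jR^{d-j}$.

Suppose such a polynomial vanishes on $S$. The open balls of radius $1/2$ about the sites are disjoint, so $N\le KmR^{d-1}$ when $m\le R$. For $m>R$ the same bound follows from $N\le(2R+1)^d$. Hence there is an integer $k\ge\max(0,aN/R^{d-1}-1)$ such that no nonzero polynomial of degree at most $2k$ vanishes on $S$.

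The moments of order at most $2k$ of a weight vector can therefore be prescribed freely. Write $P_k(\omega)=\sum_\gamma p_\gamma(i\omega)^\gamma$ in multi-index notation. The $p_\gamma$ are real because $P_k$ is even. Choose $w$, as a linear function of the right sides, so that
$$\sum_jw_js_j^\gamma=\gamma!\,p_\gamma\,\theta^{-|\gamma|}\qquad(|\gamma|\le2k).$$
Then $\sum w_j=1$ and $|w|=O(\theta^{-2k})$ as $\theta\to0$, with $S$ fixed. Taylor's formula gives $\widehat w(\theta\omega)=P_k(\omega)+O(\theta)$ uniformly for $|\omega|\le1$. Under $\rho_*(\theta\,\cdot)$ we have $w'Cw=\int|\widehat w(\theta\omega)|^2dF_*$, so (4.3) proves (i).

(ii) Put $v_i=\sin^2(\omega_i/2)$. For $|\omega|\le1$ we have $v_i\le1/4$ and $\omega_i^2=4\arcsin^2\sqrt{v_i}$. The last expression is a power series in $v_i$ whose coefficients are nonnegative and sum to $\pi^2$. So $P_k$ is a power series in $(v_1,\dots,v_d)$ with constant term one. The absolute values of its coefficients sum to at most
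$$\prod_{j<k}(1+d\pi^2b^{2j})\le e^{K_1k^2},\qquad K_1=K_1(d).$$

Let $m=\lfloor(n-1)/2\rfloor$ and $k=\lfloor\sqrt{m/K_1}\rfloor$, and truncate the series at total degree $m$. The result is $\widehat w$ for real weights on $\{-m,\dots,m\}^d$ that sum to one. A translate of this set lies in the design. For $|\omega|\le1$,
$$|\widehat w-P_k|\le e^{K_1k^2}4^{-m}\le(e/4)^m .$$
By (4.3), $w'Cw\le2b^{-\alpha k}+2(e/4)^{2m}$, which proves (ii). ■

**Corollary 4.1.** *For a regular family of designs with $N\to\infty$, the supremum of $\ln c$ has exact order $N^{1/d}$ over nonnegative isotropic correlation functions if $d\ge2$, and over nonincreasing isotropic ones if $d\ge4$. If both classes have correlation $\rho_*$ and are each sampled on a cubic block of $N$ points of $Z^d$, $d\ge2$, then $EER$ tends to zero faster than every power of $1/N$.*

This follows from Theorems 3.3 and 4.1, Lemma 4.1 and (2.1). Table 1 collects the results for the lattice.

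**Table 1.** Effective size $c$ of the block $\{1,\dots,n\}^d$, $N=n^d$.

| $d$ | Class of correlation functions | For a fixed $\rho$ | Supremum over the class |
|---|---|---|---|
| $1$ | nonnegative | $O(N)$ | between $N$ and $AN$ |
| $2,3$ | isotropic, nonincreasing | $O(N)$ | between $N$ and $KN^2$ |
| $\ge4$ | isotropic, nonincreasing | can exceed $\exp(aN^{1/(2d)})$ | $\exp(\Theta(N^{1/d}))$ |
| $\ge2$ | isotropic, nonnegative | can exceed $\exp(aN^{1/(2d)})$ | $\exp(\Theta(N^{1/d}))$ |

Suppose now that a nugget carries a share $\theta_0>0$ of the variance. By (2.2), the reciprocal of the effective size is then at least $\theta_0/N+(1-\theta_0)/c$. The upper bounds therefore persist, while superlinear growth requires the absence of a nugget.

The three models of [1] satisfy $c\le N$ for every design. The exponential and Ornstein–Uhlenbeck functions are squares of correlation functions, so this is the theorem of [5]. The spherical function equals $|V\cap(V+h)|/|V|$ for a ball $V\subset R^3$. With $g=\sum_jw_j1_{V+s_j}$, the Cauchy–Schwarz inequality gives
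$$|V|^2=\Big(\int g\Big)^2\le N|V|\int g^2=N|V|^2\,w'Cw .$$

We have not determined whether $A=1$ is admissible in Theorem 3.1, or whether the factor $1/\rho(q)$ in (3.9) can be removed. The sharp orders for irregular designs are also left open.
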